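# EXACT RECOVERY OF UNSTRUCTURED SPARSE PERTURBATIONS IN TOTAL LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that a linear system with several right-hand sides can be solved exactly in polynomial time even when every equation contains gross errors, in its coefficients as well as its observations. The errors occupy about $k$ random positions per row and take arbitrary values. For $n$ unknowns and $d$ right-hand sides, we need $\tilde O(n+d)$ independent subgaussian rows and a restricted isometry condition on the unknown solution, which typically holds with $d=\tilde O(k)$. Both sizes are optimal up to logarithmic factors. The covariance of the rows is arbitrary, and its condition number enters the requirements only through a double logarithm. Equivalently, a real linear code can be decoded without being known, at nearly the error rate that is possible when it is known. As a consequence, tall matrices of nearly full rank can be recovered from a number of errors within logarithmic factors of the rigidity bound. Nuclear norm minimization provably stops at $k=O(d^2/n)$.

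***Index Terms*—** Total Least Squares, Compressed Sensing, Cellwise Outliers, Robust Principal Component Analysis, Blind Decoding

## I. INTRODUCTION

Many estimation problems ask for the matrix $X_0\in\mathbb R^{n\times d}$ in an overdetermined model $A_0X_0=Y_0$ with $m$ rows. If $A_0$ is known and a few entries of $Y_0$ are grossly wrong, linear programming can find $X_0$ exactly [1]. If $A_0$ is also measured, the classical tool is Total Least Squares (TLS), which is designed for small dense errors [2].

Pilanci and Arikan [3] asked for the analogue of [1] in TLS. For one right-hand side, they proved exact recovery of a sparse structured perturbation when the solution is known. For an unknown solution, they gave numerical evidence of exact recovery and a stability bound that degrades with the condition number. They also observed that the most basic perturbations, errors in individual entries, cannot be recovered, since one equation does not reveal which of its coefficients is wrong. They identified coherence and ill-conditioning as the two obstacles to recovery.

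We show that several right-hand sides overcome both obstacles. The rows of $[A_0\ Y_0]$ lie in a subspace of codimension $d$ in $\mathbb R^N$, where $N=n+d$. If this subspace were known, compressed sensing would typically correct about $d/\log N$ errors in each row. We correct almost as many without knowing it.

The problem is an instance of robust principal component analysis, but its rank $n=N-d$ is far outside the usual range.

- Nuclear norm minimization [4], [5] is guaranteed in [4] for rank $O(N/\log^2m)$.
- The guarantees for arbitrary error positions [6], [7] allow $O(N/n)$ errors per row, which is a constant when $d\le n$.
- Kong, Qiao and Sen [8] study the model closest to ours: Gaussian rows in an unknown subspace, with $k$ random coordinates of each row controlled by an adversary. They need no incoherence, but require $nk^2=O(N)$.
- Robust subspace recovery [9] needs uncorrupted rows, and here there are none.
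- The recovery of replaced coordinates in [10] assumes a known subspace. Similarly, [11] obtains a doubly logarithmic dependence on conditioning for sparse regression with a known design.

We know of no earlier polynomial-time guarantee of exact recovery for $d=o(n)$ when every row is corrupted.

Like the first algorithm of [3], our estimator alternates between correcting the data and refitting the equations. The refitted equations must remain able to correct errors, yet the restricted isometry property is hard to certify [12]. We therefore fit over a convex relaxation of that property, and give a decoder that works for every member of the relaxation.

Several tools are borrowed. The benefit of random supports is known from [13], [14], where the recovery results also use random signs. Lemma 3.1 adapts the covering arguments of [15], [16]. Fresh samples for each alternation are used as in [17]. Adding noise so that samples can be reused is an idea from adaptive data analysis [18].

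## II. SPARSE PERTURBATION THEORY WITH SEVERAL RIGHT-HAND SIDES

Let $B_0=[A_0\ Y_0]\in\mathbb R^{m\times N}$. We observe $B=B_0+P$, whose rows, written as column vectors, are

$$b_t=g_t+p_t,\qquad t=1,\dots,m. \tag{1}$$

The perturbation $p_t$ is supported in a set $\Omega_t$. We use the following form of the cellwise contamination model [19].

- **(A1)** The triples $(g_t,\Omega_t,p_t)$ are independent.
- **(A2)** Each $g_t$ is distributed as a vector $g$ with second moment $\Sigma=\mathbb E\,gg^T$, and $\mathbb E\exp(\langle v,g\rangle^2/K^2)\le2$ whenever $v^T\Sigma v\le1$.
- **(A3)** The set $\Omega_t$ is independent of $g_t$ and contains each index independently with probability $\epsilon=k/N$, where $k$ is an integer.

Every centered Gaussian vector satisfies (A2) with $K=2$. The values of $p_t$ are unrestricted. They may depend on $t$, $g_t$ and $\Omega_t$, and they may be zero.

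We write $\|\cdot\|$ for the Euclidean and operator norms, $\|z\|_Q^2=z^TQz$, and $z_S$ for $z$ with its entries outside $S$ set to zero. The letter $C$ denotes constants that depend only on $K$.

*Definition 1:* The restricted isometry constant of a matrix $\Phi$ is
$$\delta_s(\Phi)=\max_{|S|\le s}\|(\Phi^T\Phi-I)_{SS}\|.$$
A *parity-check matrix* for $X_0$ is any matrix with the same row space as $[X_0^T\ \ {-I}]$.

Split a set $S$ into parts of size at most $k$. Each resulting block of $\Phi^T\Phi-I$ has norm at most $\delta_{2k}(\Phi)$, so

$$\|(\Phi^T\Phi-I)_{SS}\|\le\lceil |S|/k\rceil\,\delta_{2k}(\Phi). \tag{2}$$

**Case I: $X_0$ is known.** If some parity-check matrix has $\delta_{2s}<\sqrt2-1$, then Basis Pursuit,

$$\min\|p'\|_1\quad\text{s.t.}\quad[X_0^T\ \ {-I}]\,(b_t-p')=0, \tag{3}$$

recovers every $s$-sparse $p_t$ [20]. This is the argument of [3, Theorem 2.1], applied to one row.

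**Case II: $X_0$ is not known.** Let $c>0$ be a sufficiently small constant depending only on $K$. For a logarithmic parameter $\ell$, put $\delta=c\,\ell^{-3}$. Our conditions are

$$\delta_{2k}(\Phi)\le\delta,\qquad 30\ell\le k\le\delta N,\qquad m\ge c^{-3}N\ell^5. \tag{4}$$

The estimators receive $B$ and the scalar parameters of the theorems. They know neither $\Phi$ nor $\Sigma$.

**Theorem 2.1: (Exact Recovery)** Assume (A1)–(A3) and $A_0X_0=Y_0$. Let $\beta\ge1$ be such that

- the entries of $X_0$ are fractions whose numerators and denominators have magnitude at most $2^\beta$;
- the second moment matrix of a row of $A_0$ has its eigenvalues in $[2^{-\beta},2^\beta]$.

Suppose that (4) holds for some parity-check matrix $\Phi$, with $\ell=2\log(m\beta)$. Then a randomized polynomial-time algorithm recovers $X_0$ and $P$ exactly with probability at least $1-1/m$.

This follows from a result that also allows the linear relations to hold only approximately.

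**Theorem 2.2: (Stable Recovery)** Assume (A1)–(A3). Let $0<\sigma\le R$, let $\operatorname{tr}\Sigma\le R^2$, and let $e^\ell\ge m\log(4R/\sigma)$. Suppose that (4) holds for some matrix $\Phi$ with $\mathbb E\|\Phi g\|^2\le\sigma^2$. Then, with probability at least $1-e^{-\ell}$, the estimator of Section III returns vectors $\hat p_t$ such that

$$\|\hat p_t-p_t\|\le C\sqrt\ell\,\sigma\qquad\text{for every }t. \tag{5}$$

Its number of arithmetic operations is polynomial in $m$ and $\log\big(2+(R+\|B\|_F)/\sigma\big)$.

Theorem 2.2 is proved in Section III. We use the following standard fact [21, Theorem 5.39].

**(F1)** Take $m'\ge CN$ independent copies of a vector that satisfies (A2) with constant at most $K+2$. Except with probability $2e^{-m'/C}$, their empirical second moment lies between $1/2$ and $3/2$ times the true one in the semidefinite order.

*Proof of Theorem 2.1:* Apply Theorem 2.2 with $R=m2^{2\beta}$ and $\sigma=m^{-2}2^{-4\beta}$. These choices are admissible because $\Phi g=0$, $\operatorname{tr}\Sigma\le2^\beta(n+\|X_0\|_F^2)\le R^2$, and $\log(4R/\sigma)\le m\beta$.

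Let $[\hat A\ \hat Y]=B-\hat P$. By (5), this matrix is within $C\sqrt{m\ell}\,\sigma$ of $B_0$. Together with (F1), this shows that the smallest singular value of $\hat A$ is at least $\frac12\sqrt{m2^{-\beta}}$. Hence $\hat X=\hat A^\dagger\hat Y$ satisfies

$$\|\hat X-X_0\|=\|\hat A^\dagger(\hat Y-\hat AX_0)\|\le C2^{\beta/2}(1+N2^\beta)\sqrt\ell\,\sigma<2^{-2\beta-1}.$$

Distinct fractions with denominators at most $2^\beta$ differ by at least $2^{-2\beta}$. Rounding by continued fractions therefore yields $X_0$ [22].

Chernoff's bound gives $|\Omega_t|\le2k$ for all $t$, except with probability $me^{-k/3}$. By (2), $\delta_{4k}(\Phi)\le4\delta<\sqrt2-1$. Thus (3) returns every $p_t$. The failure probabilities add up to less than $1/m$. ■

*Remark 1:* A condition number as large as $4^\beta$ affects (4) only through $\log\beta$. Rationality is used only for rounding. For a real $X_0$ with entries bounded by $2^\beta$, the same proof gives accuracy $2^{-2\beta-1}$.

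At least $n$ rows are needed even without errors. The next theorem shows that $d$ must be at least of order $k$.

**Theorem 2.3: (Necessary Redundancy)** Let $d\le k/2$ and $k\ge8\log(20m)$. Let $A_0$ have independent standard Gaussian entries, and let corrupted entries be replaced by zero. Let $X_0$ be any rational matrix such that every $n$ columns of $[I\ X_0]$ are independent. Then there is a rational $X_1\ne X_0$ such that no estimator identifies the solution with probability $2/3$ under both $X_0$ and $X_1$.

*Proof:* With probability at least $1-me^{-k/8}\ge0.95$, every row retains at most $n$ entries. For each of the finitely many such patterns, the retained entries have a nondegenerate Gaussian law. That law depends continuously on the solution in total variation. For $X_1$ close enough to $X_0$, the two laws of $B$ are therefore within distance $0.1$. The two success probabilities add up to at most $1.1$. ■

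## III. AN ESTIMATOR FOR UNKNOWN $X_0$

Throughout this section the hypotheses of Theorem 2.2 hold. The constants $C$ do not depend on $c$. We often use $e^\ell\ge m\ge c^{-3}N\ell^5$. An event is *rare* if its probability is at most $Ce^{-10\ell}$. Put

$$Q_0=\Phi^T\Phi,\qquad\mathcal V(Q)=\operatorname{tr}(Q\Sigma)=\mathbb E\|g\|_Q^2,\qquad\lambda=7K\sqrt\ell .$$

We know that $\mathcal V(Q_0)\le\sigma^2$. The aim is to find a matrix $Q$ that can correct errors and has $\mathcal V(Q)\le16\sigma^2$.

### III-A. Convex Relaxation of the Restricted Isometry Property

*Definition 2:* Let $\mathcal Q$ be the set of symmetric $N\times N$ matrices $Q$ such that

- $0\preceq Q\preceq(3\delta/\epsilon)I$;
- in every row of $Q-I$, any $k$ entries have Euclidean norm at most $\delta$.

This set is convex and contains $I$, and its members have trace at most $2N$. It also contains $Q_0$. The row condition follows from $\delta_{k+1}(\Phi)\le\delta$, and (2) gives $\|Q_0\|\le1+2\delta/\epsilon\le3\delta/\epsilon$.

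Members of $\mathcal Q$ need not be restricted isometries, but they behave well on a random support. Define
$$\|z\|_\diamond=\max\{\|z\|,\ \|z\|_1/(2\sqrt k)\}.$$
This norm equals $\|z\|$ on $4k$-sparse vectors.

**Lemma 3.1: (Random Supports)** There is an absolute constant $C_1$ with the following property. Put $\eta=C_1\sqrt\delta$, fix $Q\in\mathcal Q$, and draw $\Omega$ as in (A3). Outside a rare event, $|\Omega|\le2k$ and

$$\|((Q-I)z)_\Omega\|\le\eta\,(\|z\|_Q+\|z\|_\diamond)\qquad\text{for all }z\in\mathbb R^N. \tag{6}$$

When both conclusions hold, we call $\Omega$ *regular for $Q$*.

*Proof:* Chernoff's bound gives $\Pr(|\Omega|>2k)\le e^{-k/3}\le e^{-10\ell}$.

Write $Q-I=D'+D''$, where $D'$ retains the $k$ entries of largest magnitude in each row. The rows of $D'$ have norm at most $\delta$. The entries of $D''$ have magnitude at most $\delta/\sqrt k$. Hence every vector in
$$\mathcal W=\{(Q-I)z:\|z\|_\diamond\le1\}$$
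has entries of magnitude at most $3\delta$.

We claim that, for $0<\theta\le3\delta$, the set $\mathcal W$ is covered by $\exp(C\delta^2\ell^2/\theta^2)$ sup-norm balls of radius $\theta/4$. It suffices to cover each of its two summands at radius $\theta/8$.

For $D'$ we use the dual Sudakov inequality [23, Section 3.3]. It bounds the logarithm of the covering number of the Euclidean unit ball, at radius $r$ in a seminorm $|\cdot|$, by $C(\mathbb E|\xi|/r)^2$, where $\xi$ is standard Gaussian. Here $\mathbb E\|D'\xi\|_\infty\le C\delta\sqrt\ell$.

For $D''$ we use Maurey's argument. If $\|z\|_1\le2\sqrt k$, then $D''z$ is the mean of a random vector with values in $\{0,\pm2\sqrt kD''e_j\}$. These values have entries bounded by $2\delta$. By Hoeffding's inequality, some average of $q=\lceil C\delta^2\ell/\theta^2\rceil$ of them is within $\theta/8$ of $D''z$ in every coordinate. There are at most $(2N+1)^q$ such averages, which proves the claim.

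Use the levels $\theta=3\delta2^{-i}$ for $1\le i\le\lceil\log_2N\rceil$. To each center $w'$ at level $\theta$, attach the set $J=\{j:|w'_j|\ge3\theta/4\}$. Every $w$ in its ball satisfies

$$\{j:|w_j|>\theta\}\subseteq J\subseteq\{j:|w_j|\ge\theta/2\}.$$

We have $\mathbb E\,e^{|J\cap\Omega|}\le e^{2\epsilon|J|}$. By a union bound, outside a rare event all these sets satisfy

$$|J\cap\Omega|\le2\epsilon|J|+C\delta^2\ell^2/\theta^2 .$$

Group the entries of $w\in\mathcal W$ according to $\theta<|w_j|\le2\theta$. The entries below the last level contribute at most $9\delta^2$ to $\|w\|^2$. Therefore

$$\|w_\Omega\|^2\le9\delta^2+\sum_\theta\Big(8\epsilon\theta^2\,\big|\{j:|w_j|\ge\theta/2\}\big|+C\delta^2\ell^2\Big)\le C\epsilon\|w\|^2+C\delta^2\ell^3 .$$

For $w=(Q-I)z$ with $\|z\|_\diamond=1$, we have $\|w\|\le\|Q\|^{1/2}\|z\|_Q+1$. Now (6) follows from $\epsilon\|Q\|\le3\delta$, $\epsilon\le\delta$, $\delta\ell^3\le1$ and homogeneity. ■

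Take $c$ small enough that $\eta\le1/400$. Regularity has two consequences. First, if $u$ is supported in $\Omega$, then (6) gives $\big|\|u\|_Q^2-\|u\|^2\big|\le\eta\|u\|(\|u\|_Q+\|u\|)$. That is,

$$(1-\eta)\|u\|\le\|u\|_Q\le(1+\eta)\|u\|. \tag{7}$$

Second, (7) and the Cauchy–Schwarz inequality give $\|(Qz)_\Omega\|\le(1+\eta)\|z\|_Q$ for every $z$. Combining this with (6) and $\|z\|_\diamond\le\|z_\Omega\|+\|z_{\Omega^c}\|_\diamond$ yields

$$\|z_\Omega\|\le2\|z\|_Q+2\eta\|z_{\Omega^c}\|_\diamond . \tag{8}$$

### III-B. Decoding a Row

Inequality (8) controls the error on the true support. It does not control false corrections elsewhere, which may lie near the kernel of $Q$. The semidefinite program below removes them. It strips from the candidate $v$ as much energy as can be hidden from $Q$, and (8) ensures that little of this energy comes from the true support.

**Algorithm 1.** Decode$(b,Q,\rho)$

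1. Set $\tilde p\leftarrow0$ and $r\leftarrow2(\|b\|_Q+\rho)$.
2. **While** $r>400\rho$:
   - Find $v$ with $\|v-\tilde p\|_\diamond\le r$ and $\|b-v\|_Q\le\rho$. If there is none, return $\tilde p$.
   - Maximize $\operatorname{tr}Z$ subject to $Z\succeq0$, $Z_{jj}\le v_j^2$ for all $j$, and $\operatorname{tr}(QZ)\le49(\rho+\eta r)^2$.
   - Set $w_j\leftarrow\operatorname{sign}(v_j)(v_j^2-Z_{jj})^{1/2}$ for all $j$.
   - Let $\tilde p$ retain the $2k$ entries of $w$ of largest magnitude, and set $r\leftarrow r/2$.
3. Return $\tilde p$.

Here and below, ties are resolved by a fixed measurable rule.

**Lemma 3.2: (Decoding)** Let $\Omega$ be regular for $Q$. Let $b=g+p$, where $p$ is supported in $\Omega$ and $\|g\|_Q\le\rho/2$. Then Algorithm 1 returns a $2k$-sparse vector with $\|\tilde p-p\|\le400\rho$.

*Proof:* We show that $\|\tilde p-p\|\le0.9r$ throughout. Initially this follows from (7).

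Consider one iteration and put $h=\rho+\eta r$. The vector $\tilde p-p$ is $4k$-sparse, so $p$ is a feasible choice of $v$. For the chosen $v$, the difference $z=v-p$ has $\|z\|_\diamond\le2r$ and $\|z\|_Q\le2\rho$. By (8), $\|z_\Omega\|\le4h$.

Let $f=v_{\Omega^c}=z_{\Omega^c}$. By (7),
$$\|f\|_Q\le2\rho+4(1+\eta)h\le7h.$$
Thus $ff^T$ is feasible in the semidefinite program, and $\operatorname{tr}Z\ge\|f\|^2$.

Let $\xi$ be centered Gaussian with covariance $Z$. The diagonal constraints give $\mathbb E\|\xi_{\Omega^c}\|^2\le\|f\|^2$ and $\mathbb E\|\xi_{\Omega^c}\|_1^2\le\|f\|_1^2$. Hence $\mathbb E\|\xi_{\Omega^c}\|_\diamond^2\le8r^2$. Apply (8) to $\xi$ and use Minkowski's inequality:

$$\tau:=\Big(\sum_{j\in\Omega}Z_{jj}\Big)^{1/2}\le14h+2\sqrt8\,\eta r\le20h .$$

It follows that
$$\|w_{\Omega^c}\|^2=\|f\|^2-\operatorname{tr}Z+\tau^2\le\tau^2.$$
Also $|w_j-v_j|^2\le Z_{jj}$, so $\|(w-v)_\Omega\|\le\tau$. Therefore $\|w-p\|\le4h+2\tau\le44h$.

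Since $p$ is $2k$-sparse, truncating $w$ at most doubles this error. Finally, $h\le r/200$, so the new error is at most $0.44r\le0.9(r/2)$. ■

### III-C. Refitting the Equations

Refitting directly on the decoded rows can stall. For example, the decoder may alter the same column in every row, so that the data agree with the current $Q$. We prevent this by keeping only the largest corrections in each column. We also require the new matrix to be nearly an isometry on the corrected positions. The remaining errors then add almost the same amount to the objective of every candidate.

Let $M=\lceil c^{-2}N\ell^4\rceil$.

**Algorithm 2.** Refit$(Q,s)$ on a batch of $2M$ rows

1. Set $\rho\leftarrow\lambda s$, and set $\tilde p_t\leftarrow$ Decode$(b_t,Q,\rho)$ for each row.
2. Pair the rows. Use independent fair coins to send one row of each pair to $I_1$ and the other to $I_2$.
3. For each column $j$, let $\theta_j$ be the $\lceil3\epsilon M\rceil$-th largest of the numbers $|\tilde p_{tj}|$, $t\in I_1$.
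4. For $t\in I_2$, set $S_t\leftarrow\{j:|\tilde p_{tj}|>\theta_j\}$ and $\hat b_t\leftarrow b_t-(\tilde p_t)_{S_t}$.
5. Return a solution $Q^+$ of

$$\min_{G\in\mathcal Q}\ \frac1M\sum_{t\in I_2}\|\hat b_t\|_G^2\quad\text{s.t.}\quad\|(G-I)_{S_tS_t}\|\le\delta\ \text{ for all }t\in I_2. \tag{9}$$

Both $I$ and $Q_0$ are feasible in (9), since $|S_t|\le2k$. The analysis uses two further facts.

**(F2)** For fixed $G\succeq0$, the event $\|g\|_G>\frac\lambda2\mathcal V(G)^{1/2}$ is rare. Moreover, for every event $E$,

$$\mathbb E\big[\|g\|_G^2\,1_E\big]\le K^2\,\mathcal V(G)\,\big(\ell\Pr(E)+2e^{-\ell}\big).$$

Both statements are trivial if $\mathcal V(G)=0$. Otherwise put $U=\|g\|_G^2/(K^2\mathcal V(G))$. Diagonalizing $G$ and applying Jensen's inequality to (A2) gives $\mathbb E\,e^U\le2$. Now use Markov's inequality and $U1_E\le\ell1_E+e^{U-\ell}$.

**(F3)** Let $v_1,\dots,v_M\in\mathbb R^N$ be independent, and let $H\succ0$. Suppose that $v_t^TH^{-1}v_t\le L$ almost surely and $M^{-1}\sum_t\mathbb E\,v_tv_t^T\preceq H$. For $0<\gamma\le1$, the matrix Bernstein inequality [24] gives

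$$-\gamma H\preceq\frac1M\sum_t\big(v_tv_t^T-\mathbb E\,v_tv_t^T\big)\preceq\gamma H,$$

except with probability $2N\exp\big(-3\gamma^2M/(8L)\big)$.

**Lemma 3.3: (Contraction)** Fix $Q\in\mathcal Q$ and $s\ge4\sigma$ with $\mathcal V(Q)\le s^2$. Except with probability $Ce^{-9\ell}$, Algorithm 2 returns a matrix with $\mathcal V(Q^+)\le s^2/4$.

*Proof:* Put $\gamma=\sqrt{\delta\ell}=\sqrt c/\ell$. Each of $\delta$, $\eta$ and $e^{-\ell}$ is at most $C\gamma$. We exclude $O(M)$ rare events in the course of the proof.

*Step 1: the thresholds.* By Lemmas 3.1 and 3.2 and (F2), we may assume that all rows in $I_1$ are decoded to within $400\rho$. By Chernoff's bound, we may also assume that each $j$ lies in at most $2\epsilon M$ of their sets $\Omega_t$. Column $j$ then contains at least $\epsilon M$ decoding errors of magnitude at least $\theta_j$. Hence

$$\max_j\theta_j\le400\rho,\qquad\epsilon\sum_j\theta_j^2\le(400\rho)^2. \tag{10}$$

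Define $F_j(\theta)=(2M)^{-1}\sum_t\Pr(|\tilde p_{tj}|>\theta)$, summing over the whole batch. Let $\theta_j^*$ be the least $\theta\ge0$ with $F_j(\theta)\le8\epsilon$.

The number of $t\in I_1$ with $|\tilde p_{tj}|\ge\theta_j^*$ is a sum of $M$ independent indicators, one for each pair. Its mean is at least $8\epsilon M$. It is therefore at least $4\epsilon M$, except with probability $e^{-\epsilon M}$. So we may assume that $\theta_j\ge\theta_j^*$, and hence $F_j(\theta_j)\le8\epsilon$, for all $j$.

Condition on the coins and on the rows in $I_1$. The rows in $I_2$ remain independent, with their original laws. From now on, $\mathbb E$ and $\Pr$ refer to the average of these laws, and $\hat{\mathbb E}$ is the empirical mean over $I_2$. Under the average law, $g$ and $\Omega$ keep their distributions, and $\Pr(j\in S)\le16\epsilon$.

*Step 2: the remaining errors.* Call a row *good* if $\Omega$ is regular for $Q$ and

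$$\|g\|_Q\le\rho/2,\qquad\|g\|_{\Sigma^\dagger}\le\lambda\sqrt N/2,\qquad\sum_{j\in\Omega}\theta_j^2\le10\ell\,(400\rho)^2 .$$

Failure of any of these conditions is rare. For the last one, (10) shows that $\sum_{j\in\Omega}\theta_j^2/(400\rho)^2$ has exponential moment at most $e^2$.

On a good row, put $\bar g=g$ and $\Delta=p-\tilde p_S$, so that $\hat b=\bar g+\Delta$. On any other row, put $\bar g=\Delta=0$. Good rows satisfy $|\Delta_j|\le|p_j-\tilde p_j|+\theta_j1_{j\in\Omega}$. Therefore

$$\mathbb E\|\Delta\|^2\le C\rho^2,\qquad\|\Delta\|^2\le C\ell\rho^2,\qquad\Pr(\Delta_j\ne0)\le17\epsilon. \tag{11}$$

Write $u=\Delta_\Omega$ and $f=\Delta_{\Omega^c}$. The vector $f$ is supported in $S$.

*Step 3: the expected objective.* Fix any $G\in\mathcal Q$. By (F2),

$$\big|\mathbb E\|\bar g\|_G^2-\mathcal V(G)\big|\le C\gamma\,\mathcal V(G). \tag{12}$$

Apply (F2) to the matrix $Ge_je_j^TG$ and the event $\Delta_j\ne0$. Since $e^{-\ell}\le\epsilon$, summing over $j$ gives

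$$\sum_j\mathbb E\big[(Gg)_j^2\,1_{\Delta_j\ne0}\big]\le C\epsilon\ell\operatorname{tr}(G\Sigma G)\le C\epsilon\ell\,\|G\|\,\mathcal V(G)\le C\gamma^2\mathcal V(G).$$

The Cauchy–Schwarz inequality and (11) now give

$$|\mathbb E\,\bar g^TG\Delta|\le C\gamma\,\big(\mathcal V(G)+\rho^2\big). \tag{13}$$

Next, $u$ and $f$ have disjoint supports, so

$$\|\Delta\|_G^2-\|u\|^2-\|f\|_G^2=u^T(G-I)(u+2f).$$

The vector $u+2f$ is $4k$-sparse. If $\Omega$ is regular for $G$, then (6) and (7) bound the right side in magnitude by $C\eta(\|\Delta\|^2+\|f\|_G^2)$. The opposite event is rare, and on it the magnitude is at most $CN\ell\rho^2$. Hence

$$\big|\mathbb E\|\Delta\|_G^2-\mathbb E\|u\|^2-\mathbb E\|f\|_G^2\big|\le C\gamma\,\big(\rho^2+\mathbb E\|f\|_G^2\big). \tag{14}$$

Inequalities (12)–(14) involve only expectations. They hold for all $G\in\mathcal Q$ at once, including any $G$ later chosen from the data.

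*Step 4: the empirical objective.* Apply (F3) to the vectors $f$ and to the vectors $\bar g+\Delta$, with respective matrices

$$H_1=\mathbb E\,ff^T+\frac{\rho^2}NI,\qquad H_2=2\Sigma+2\,\mathbb E\,\Delta\Delta^T+\frac{\rho^2}NI .$$

The vector $g$ lies in the range of $\Sigma$ almost surely. By Step 2, we can take $L=C\ell N$ in both cases. Then $\gamma^2M/L\ge\ell/(Cc)$, so both failures are rare when $c$ is small. We may also assume that all rows in $I_2$ are good.

The first application gives, for every $G\in\mathcal Q$ and in particular for $G=I$,

$$\big|\hat{\mathbb E}\|f\|_G^2-\mathbb E\|f\|_G^2\big|\le\gamma\,\big(\mathbb E\|f\|_G^2+2\rho^2\big).$$

Now let $G$ be feasible in (9). Since each $f_t$ is supported in $S_t$,
$$\big|\hat{\mathbb E}\|f\|_G^2-\hat{\mathbb E}\|f\|^2\big|\le\delta\,\hat{\mathbb E}\|f\|^2.$$
These two bounds and (11) give $\big|\mathbb E\|f\|_G^2-\mathbb E\|f\|^2\big|\le C\gamma\rho^2$. Substituting in (14),

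$$\big|\mathbb E\|\Delta\|_G^2-\mathbb E\|\Delta\|^2\big|\le C\gamma\rho^2. \tag{15}$$

In particular, $\operatorname{tr}(GH_2)\le2\mathcal V(G)+C\rho^2$. The second application of (F3), together with (12), (13) and (15), shows that every feasible $G$ satisfies

$$\Big|\hat{\mathbb E}\|\hat b\|_G^2-\mathcal V(G)-\mathbb E\|\Delta\|^2\Big|\le C\gamma\,\big(\mathcal V(G)+\rho^2\big).$$

The term $\mathbb E\|\Delta\|^2$ does not depend on $G$. Comparing the minimizer $Q^+$ with $Q_0$ therefore gives

$$(1-C\gamma)\,\mathcal V(Q^+)\le(1+C\gamma)\,\sigma^2+2C\gamma\rho^2 .$$

Finally, $\gamma\rho^2=49K^2\sqrt c\,s^2$. For small $c$ we obtain $\mathcal V(Q^+)\le2\sigma^2+s^2/8\le s^2/4$. ■

### III-D. Reusing the Rows

Lemma 3.3 consumes a fresh batch for each bit of accuracy. To reuse the batches, we periodically decode a reference batch to high accuracy and then add a small amount of Gaussian noise. The result has almost the law of clean data plus noise. It therefore retains the accuracy gained, while being almost independent of the batches that produced it.

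Let $T=\lceil20\ell\rceil$. Reserve a reference batch $I_0$ of $M$ rows and $T$ further disjoint batches of $2M$ rows. Each occurrence of $\Xi$ below is a new $M\times N$ standard Gaussian matrix.

**Algorithm 3.** Learning the equations

1. Set $\nu\leftarrow e^{11\ell}R$ and $W\leftarrow\nu\,\Xi$.
2. **Repeat** the following round:
   - Let $Q$ minimize $\operatorname{tr}(WQW^T)$ over $\mathcal Q$, and set $s\leftarrow4\sqrt N\nu$.
   - For $i=1,\dots,T$, set $Q\leftarrow$ Refit$(Q,s)$ on batch $i$, and then $s\leftarrow\max\{s/2,4\sigma\}$.
   - If $s=4\sigma$, return $Q$.
   - For $t\in I_0$, set $\tilde p_t\leftarrow$ Decode$(b_t,Q,\lambda\sqrt Ns)$.
   - Set $\nu\leftarrow\nu/2$ and $W\leftarrow(B-\tilde P)_{I_0}+\nu\,\Xi$.

The final estimator splits the rows into two halves and runs Algorithm 3 on each. It then decodes every row with $\rho=4\lambda\sigma$, using the matrix learned from the other half. By (4), each half contains the required $(2T+1)M$ rows.

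*Proof of Theorem 2.2:* The values of $\nu$ and $s$ are deterministic. Another round begins only if $\sqrt N\nu2^{-T}>\sigma$, so $\nu\ge\sigma$ in every round. The number of rounds is at most $C(\ell+\log(R/\sigma))\le Ce^\ell$.

Let $\mathcal D$ be the collection of all triples $(g_t,\Omega_t,p_t)$. Call the state *ideal at level $\nu$* if
$$W=(B_0)_{I_0}+\nu\,\Xi,$$
with $\Xi$ independent of $\mathcal D$. We first analyze one round that starts from an ideal state.

The rows of $W$ have second moment $H=\Sigma+\nu^2I$ and satisfy (A2) with constant $K+2$. By (F1), outside a rare event the first matrix $Q$ of the round satisfies

$$\mathcal V(Q)\le\operatorname{tr}(QH)\le3\operatorname{tr}(Q_0H)\le3(\sigma^2+2N\nu^2)\le s^2 .$$

The input to the $i$-th refit is independent of batch $i$, so Lemma 3.3 applies conditionally. Except with probability $Ce^{-8\ell}$, the inequality $\mathcal V(Q)\le s^2$ holds after all $T$ refits. If this is the last round, the returned matrix has $\mathcal V(Q)\le16\sigma^2$.

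Otherwise $s=4\sqrt N\nu2^{-T}$. The matrix $Q$ depends on the reference batch only through its clean rows. By (A1) and (A3), it is independent of the sets $\Omega_t$, $t\in I_0$. Outside $O(M)$ rare events, these sets are all regular for $Q$, and all reference rows satisfy

$$\|g_t\|_Q\le\mathcal V(Q)^{1/2}\,\|g_t\|_{\Sigma^\dagger}\le\lambda\sqrt Ns/2 .$$

The first inequality holds for every $Q\succeq0$, so the dependence of $Q$ on $g_t$ is harmless. Lemma 3.2 gives

$$\|(\tilde P-P)_{I_0}\|_F\le1600\,\lambda N\sqrt M\,2^{-T}\nu\le Ce^{-10\ell}\nu .$$

Two Gaussian laws with covariance $(\nu/2)^2I$, whose means are at distance $a$, are within $a/\nu$ in total variation. Hence the new pair $(\mathcal D,W)$ is within total variation distance $Ce^{-8\ell}$ of the ideal pair at level $\nu/2$.

Now consider the actual run. The initial pair $(\mathcal D,W)$ is within distance
$$\mathbb E\|(B_0)_{I_0}\|_F/\nu\le\sqrt M\,e^{-11\ell}$$
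of the ideal one. Each round is a Markov kernel acting on $(\mathcal D,W)$, and such kernels do not increase total variation distance. By the triangle inequality, the distance from the ideal pair grows by at most $Ce^{-8\ell}$ per round. Thus Algorithm 3 returns $Q\in\mathcal Q$ with $\mathcal V(Q)\le16\sigma^2$, except with probability $Ce^{-7\ell}$.

This matrix is independent of the other half of the rows. Lemmas 3.1 and 3.2 and (F2) show that those rows are decoded to within $1600\lambda\sigma$, outside $O(m)$ rare events. This proves (5), with failure probability at most $Ce^{-7\ell}\le e^{-\ell}$.

It remains to count operations. Each call to Algorithm 1 makes $O(\log(2+\sqrt N\|B\|_F/\sigma))$ iterations, so the number of convex programs is polynomial. Their constraints can be separated by sorting and eigenvalue computations. On the events used above, each feasible set is bounded and contains a ball, with a polynomial bound on the logarithm of the ratio of the two radii. The centers of these balls are:

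- $I$, for the programs over $\mathcal Q$;
- $p$, for the feasibility problem in Algorithm 1;
- a small multiple of $I$ for the program in $Z$, after the substitution $Z_{ij}=v_iv_jZ'_{ij}$.

The ellipsoid method [22], stopped after the corresponding number of steps, therefore finds feasible points with exponentially small objective error in polynomial time. We used optimality only to compare objective values, and each comparison has slack for that error. ■

## IV. APPLICATIONS AND COMPARISON

### IV-A. Unknown Codes and Matrices of Nearly Full Rank

Let $\Phi\in\mathbb R^{d\times N}$ have independent Gaussian or symmetric sign entries of variance $1/d$. If $d\ge C\delta^{-2}k\log(eN/k)$, then $\delta_{2k}(\Phi)\le\delta$ with probability at least $1-2e^{-\delta^2d/C}$ [25, Theorem 9.2]. The kernel of a Gaussian matrix is a uniformly random subspace, so Theorem 2.2 has the following consequence.

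**Corollary 4.1: (Blind Decoding)** There is a constant $c'>0$, depending only on $K$, with the following property. Let $\beta\ge1$ and $\ell=2\log(m\beta)$, and suppose that

$$30\ell\le k\le c'd/\ell^7,\qquad m\ge c^{-3}N\ell^5 .$$

Consider any subspace of codimension $d$ in $\mathbb R^N$, outside an exceptional fraction $e^{-\ell}$ of them. For every model (A1)–(A3) with $g$ in that subspace and $\operatorname{tr}\Sigma\le R^2$, all rows of $B_0$ are recovered to within $2^{-\beta}R$, in polynomial time and with probability at least $1-e^{-\ell}$.

*Proof:* Apply Theorem 2.2 with a Gaussian $\Phi$ whose kernel is the subspace, and with $\sigma=2^{-\beta}R/(C\sqrt\ell)$. ■

*Remark 2:* The same range of $k$ is covered when $X_0$ has independent symmetric entries $\pm d^{-1/2}$ and $\Phi=[X_0^T\ \ {-I}]$; compare [26]. Indeed, a union bound shows that with high probability every $2k\times2k$ submatrix of $X_0$ has norm $O(\sqrt{k\log N/d})$. When $d$ is a square, $X_0$ is rational and Theorem 2.1 gives exact recovery.

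*Remark 3:* Every $m\times N$ matrix can be brought to rank at most $n$ by changing $(m-n)d$ entries. This is Valiant's rigidity bound [27]. Corollary 4.1 corrects about $c'md/\ell^7$ entries, which is within a polylogarithmic factor of it.

### IV-B. Comparison with Nuclear Norm Minimization

The standard convex program cannot reach this range, however well conditioned the data are.

**Theorem 4.2: (Limit of the Nuclear Norm)** Let $B_0$ be any $m\times N$ matrix of rank $n=N-d$, with $d\ge1$ and $m\ge N\ge24$. Let $P$ have nonzero entries with independent symmetric signs on all the sets $\Omega_t$ of (A3). If $k>1600\,d^2/n$, then with probability at least $0.9$ there is no $\alpha>0$ for which $P$ solves

$$\min_{P'}\ \|B-P'\|_*+\alpha\sum_{t,j}|P'_{tj}| .$$

*Proof:* Let $O$ be the rank-$n$ polar factor of $B_0$, let $\Pi$ project onto the kernel of $B_0$, and let $\Gamma=\operatorname{sign}(P)$.

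Optimality requires a subgradient $\Lambda=O+\Lambda'$ of the nuclear norm, with $\Lambda'=\Lambda'\Pi$ and $\|\Lambda'\|\le1$. Its entries must have magnitude at most $\alpha$ and must equal those of $\alpha\Gamma$ on the support of $P$. Hence $\alpha^2mN\ge\|\Lambda\|_F^2\ge n$, and

$$\alpha\|\Gamma\|_F^2=\langle\Lambda,\Gamma\rangle\le|\langle O,\Gamma\rangle|+\sqrt d\,\|\Gamma\Pi\|_F .$$

We have $\mathbb E\langle O,\Gamma\rangle^2=\epsilon n$ and $\mathbb E\|\Gamma\Pi\|_F^2=\epsilon md$. By Markov's inequality, the right side is at most $20d\sqrt{\epsilon m}$ with probability at least $0.98$. By Chernoff's bound, $\|\Gamma\|_F^2\ge km/2$ with probability at least $0.95$. On both events, optimality forces

$$\sqrt{\frac n{mN}}\cdot\frac{km}2\le20d\sqrt{\frac{km}N},$$

that is, $k\le1600\,d^2/n$. ■

For example, take $d\approx\sqrt n$. Nuclear norm minimization then corrects only $O(1)$ errors per row. The estimator of Section III corrects $\sqrt n$ errors per row, up to logarithmic factors.

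## V. CONCLUSION

Unstructured sparse perturbations of a linear system can be removed exactly without knowing its solution. For typical solutions, it suffices that the number of right-hand sides exceed the number of errors per row by a polylogarithmic factor. A nearly linear number of rows is enough, and conditioning has only a doubly logarithmic effect on these requirements.

The result assumes independent rows and random error positions. It needs an inverse polylogarithmic restricted isometry constant, and it does not cover nearly square data matrices. The constants and powers of $\ell$ have not been optimized, and the estimator has not been tested numerically.
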